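# Additive entanglement measures and the power of sublinear quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider asymptotic transformations of finite-dimensional $k$-partite states with vanishing error. For local operations and classical communication (LOCC) assisted by sublinear quantum communication, we show that the optimal rate between any two states, pure or mixed, is determined by fully additive entanglement measures obeying a Fannes-type estimate in the purified distance. On pure states these measures are Lipschitz, with the optimal leading coefficient. When the target is pure and entangled across every cut, the same formula gives the rate of unassisted LOCC. For general targets this is false: for every $k\ge3$ we construct mixed states between which sublinear quantum communication strictly increases the rate.

## 1 Introduction

A single quantity, the entropy of entanglement, governs all asymptotic transformations between bipartite pure states [1]. Beyond this case many measures are needed. Each additive and asymptotically continuous LOCC monotone $E$ bounds the rate $R_{\rm LOCC}(\rho\to\sigma)$ by $E(\rho)/E(\sigma)$ [2], and one would like to know whether such bounds capture every obstruction.

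Vrana [3] proved that they do for pure multipartite states. His theorem builds on Fritz's theory of ordered commutative monoids [4] and concerns the rate $R_{\rm LOCCq}$ of [5], where $o(n)$ qubits may be sent while processing $n$ copies. The measures in his characterization satisfy a continuity estimate whose dimension-dependent term is $O(\delta^{2/(k+1)})\log\dim\mathcal H$ at purified distance $\delta$. Among the questions left open in [3] are whether the theorem extends to mixed states, whether this term can be made linear in $\delta$, and whether the quantum communication makes any difference.

Some partial answers are known. Thapliyal and Smolin [6] showed that the quantum communication can be removed if both states are pure, or if Greenberger–Horne–Zeilinger (GHZ) states can be distilled from the source. Schmitt and Sutter [7] recently proved that bipartite states at small trace distance $\varepsilon$ can be interconverted with $O(\sqrt\varepsilon\log(d/\varepsilon))$ ebits per copy, where $d$ is the smaller local dimension. For two parties, the qualitative extension of Vrana's theorem to mixed states follows from their result.

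Our first theorem gives the characterization for all states, with a dimension-dependent term that is linear in $\delta$. For $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_k$ put
$$\ell=\log\dim\mathcal H-\max_j\log\dim\mathcal H_j .$$

**Theorem 1.1.** *There is an absolute constant $\kappa$ such that for all $k\ge2$ and all finite-dimensional $k$-partite states $\rho,\sigma$,*
$$R_{\rm LOCCq}(\rho\to\sigma)=\inf_{E:\,E(\sigma)\ne0}\frac{E(\rho)}{E(\sigma)},\tag{1}$$
*where $E$ ranges over the real functions on $k$-partite states that are*

- *equal to $1$ on the GHZ state,*
- *fully additive,*
- *monotone on average under LOCC,*
- *continuous in the following sense: for states $\omega,\tau$ on any $\mathcal H$, at purified distance $\delta>0$,*

$$|E(\omega)-E(\tau)|\le\kappa\,\delta\left(\ell+\log\tfrac2\delta\right),\tag{2}$$
$$|E(\omega)-E(\tau)|\le\delta\,(\ell+\kappa)\qquad\text{if }\omega\text{ and }\tau\text{ are pure}.\tag{3}$$

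*If $\sigma$ is pure and entangled across every cut, then (1) also equals $R_{\rm LOCC}(\rho\to\sigma)$, for every $\rho$.*

The coefficient $1$ of $\delta\ell$ in (3) cannot be lowered. Since $\varepsilon\le\delta\le\sqrt{2\varepsilon}$, estimate (2) is, up to the constant, at least as strong as the one obtained from [7], and it is quadratically stronger when $\delta$ is comparable to $\varepsilon$. Taking an EPR pair as the target shows that the distillable entanglement satisfies (2) as well.

Our second theorem shows that the last assertion of Theorem 1.1 does not extend to all targets.

**Theorem 1.2.** *For every $k\ge3$ there are finite-dimensional mixed $k$-partite states with*
$$R_{\rm LOCC}(\rho\to\sigma)<R_{\rm LOCCq}(\rho\to\sigma).$$

Every fully additive, asymptotically continuous LOCC monotone bounds the larger of these two rates. For three or more parties, therefore, no family of such measures characterizes $R_{\rm LOCC}$. In our example $\rho$ is a correlated state of $N$ systems, each with marginal $\sigma$, and yet $R_{\rm LOCC}(\rho\to\sigma)<N$. Allowing correlations between the output copies can thus increase an LOCC rate. This answers the multipartite version of a question stated in [8]. We do not settle either separation for $k=2$.

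Section 3 proves (2) by combining a supporting hyperplane of $E$ with a nonlocal filter that needs little entanglement. Section 4 derives (3) from an approximate parallelogram law. Section 5 treats unassisted transformations. The example there is motivated by the linear classical communication cost of estimating a Hamming distance to precision $\sqrt n$ [9, 10], although the proof does not use that bound.

## 2 Notations

Logarithms are to base $2$ and $h$ is the binary entropy. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, whether classical or quantum. The fidelity is $F(\omega,\tau)=\|\sqrt\omega\sqrt\tau\|_1$, and errors are measured in the purified distance $\sqrt{1-F^2}$. A unit vector and the state it defines share the same symbol. Tensor products of $k$-partite states are again regarded as $k$-partite.

$R_{\rm LOCC}(\rho\to\sigma)$ is the supremum of all $r$ for which LOCC transforms $\rho^{\otimes n}$ into $\sigma^{\otimes\lceil rn\rceil}$ with error tending to $0$. For $R_{\rm LOCCq}$ we require instead that, for every $c>0$, this is possible with $\lfloor cn\rfloor$ additional copies of $\mathrm{GHZ}=(|0\dots0\rangle+|1\dots1\rangle)/\sqrt2$. One such copy suffices to teleport a qubit between any two parties. An empty infimum is $+\infty$.

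A function $E$ is *fully additive* if $E(\omega\otimes\tau)=E(\omega)+E(\tau)$. It is *monotone on average* if $E(\omega)\ge\sum_xp_xE(\omega_x)$ whenever an LOCC protocol turns $\omega$ into $\omega_x$ with probability $p_x$. We extend $E$ to positive operators by $E(p\omega)=pE(\omega)$.

## 3 Asymptotic transformations of mixed states

Write $\omega\succeq\tau$ if LOCC transforms $\omega^{\otimes n}$ into $\tau^{\otimes n}$ with vanishing error. Let $\mathcal F_k$ be the set of fully additive real functions that are monotone under $\succeq$ and satisfy $E(\mathrm{GHZ})=1$. We use the following results.

**Theorem 3.1** ([3, Theorem 3.12, Remark 3.10, Theorem 4.2]). *Formula (1) holds with $E$ ranging over $\mathcal F_k$. Every $E\in\mathcal F_k$ is convex and monotone on average. For unit vectors $\varphi,\psi\in\mathcal H$ and $p\in[0,1]$ it satisfies*
$$E\big(\sqrt p\,\varphi\otimes|0\dots0\rangle+\sqrt{1-p}\,\psi\otimes|1\dots1\rangle\big)=pE(\varphi)+(1-p)E(\psi)+h(p).\tag{4}$$

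Any function with the properties listed in Theorem 1.1 lies in $\mathcal F_k$: if $\omega\succeq\tau$, then monotonicity and (2) give $nE(\omega)\ge nE(\tau)-o(n)$. To prove (1), it therefore suffices to establish (2) and (3) for every $E\in\mathcal F_k$. We fix such an $E$ in this section and the next, and number the parties so that $\mathcal H_1$ has the largest dimension.

Suppose that $\omega^{\otimes n}$ and $cn+o(n)$ GHZ states can be transformed into $\tau^{\otimes n}$ with vanishing error. Then $\omega^{\otimes b}\otimes\mathrm{GHZ}^{\otimes a}\succeq\tau^{\otimes b}$ whenever $a/b>c$, so
$$E(\tau)\le E(\omega)+c.\tag{5}$$
Since $E$ vanishes on pure product states, discarding and teleportation give $0\le E\le\ell$ on the states of $\mathcal H$.

We first bound the cost of a nonlocal gate that is rarely switched on. The coherent selection of copies is as in [11] and [7, Lemma 3.2].

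**Lemma 3.2.** *Let party $1$ hold an ancilla $\mathcal K$, let $\Pi$ be a projection on $\mathcal K$, and let $U$ be a unitary on $\mathcal H\otimes\mathcal K$ that acts as the identity on $\mathcal H\otimes\ker\Pi$. If a state $\omega$ satisfies $\operatorname{Tr}\omega\Pi\le p<1/2$, then*
$$E(U\omega U^*)\le E(\omega)+2p\ell+h(p).$$

*Proof.* Fix $p'\in(p,1/2)$ and take $n$ copies. Party $1$ coherently computes the set $S$ of copies whose ancilla lies in the range of $\Pi$, and tests whether $|S|\le p'n$. The test passes with probability tending to $1$, so its disturbance vanishes.

There are at most $2^{nh(p')}$ such sets, which we encode as bit strings. The map $|S\rangle\mapsto|S\rangle^{\otimes k}$ can be implemented with $\lceil nh(p')\rceil$ GHZ states. To do so, party $1$ adds $S$ to its share and measures that share, and the others add the outcome to theirs.

Controlled on $S$, every other party swaps its parts of the selected copies into a buffer with $\lfloor p'n\rfloor$ slots. The buffers are teleported to party $1$, who applies $U$ to the selected copies and teleports the buffers back. This uses at most $2p'n\ell+O(k)$ GHZ states.

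The swaps are then undone. The other parties erase $S$ by Fourier measurements, and party $1$ corrects the resulting phases. Finally, party $1$ uncomputes $S$, which is possible because $U$ commutes with $\Pi$. Apply (5) and let $p'\to p$. ∎

Next we assemble such gates into a filter whose cost depends on the root mean square of its rejection probabilities. The mechanism is a graded version of interaction-free measurement [12].

**Lemma 3.3.** *Let $\omega$ be a state and $(\Pi_w)_w$ a projective measurement on $\mathcal H$, with $p_w=\operatorname{Tr}\omega\Pi_w$. Let $\gamma_w\in[0,1]$ satisfy $\sum_wp_w\gamma_w^2\le\beta^2$, where $0<\beta\le1/200$. Then there is an operator $\omega'\ge0$ on $\mathcal H$ with*
$$\operatorname{Tr}\omega'\Pi_w\le(1-\gamma_w)p_w,\qquad\operatorname{Tr}\omega'\ge1-69\beta,$$
$$E(\omega')\le E(\omega)+O\big(\beta(\ell+\log\tfrac1\beta)\big),$$
*where the implied constant is absolute.*

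*Proof.* Put
$$T=\lceil1/\beta\rceil,\qquad\theta=\frac\pi{2T},\qquad j_w=\min\{T,\,1+\lfloor2T\gamma_w\rfloor\},$$
and write $e(\alpha)=\cos\alpha|0\rangle+\sin\alpha|1\rangle$. Party $1$ adds a probe qubit in the state $e(0)$. In step $t=1,\dots,2T$ we rotate the probe by $\theta$ and then apply the contraction
$$K_t=\mathbb 1\otimes|0\rangle\langle0|+\sum_wz_{t,w}\Pi_w\otimes|1\rangle\langle1|,$$
where $z_{t,w}=1$ for $t<j_w$ and $z_{t,w}=\tan((j_w-1)\theta)\cot(j_w\theta)$ for $t\ge j_w$.

On the range of $\Pi_w$ and for $t\ge j_w$, this contraction maps $e(j_w\theta)$ to $c_we((j_w-1)\theta)$, where
$$c_w=\frac{\cos(j_w\theta)}{\cos((j_w-1)\theta)}.$$
Just before $K_t$, the probe is therefore a multiple of $e(\min\{t,j_w\}\theta)$ on this subspace. The total weight of the probe state $|1\rangle$ is at most
$$\sum_wp_w(j_w\theta)^2\le\sum_wp_w(\theta+\pi\gamma_w)^2\le(\theta+\pi\beta)^2\le23\beta^2 .$$
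Each step lowers the trace by at most this amount. As $2T\le3/\beta$, the trace stays at least $1-69\beta>1/2$, and the normalized weight of $|1\rangle$ is at most $46\beta^2$.

We can realize $K_t$ by a unitary that rotates a fresh qubit of party $1$ and acts trivially when the probe is $|0\rangle$, followed by a measurement of the fresh qubit. By Lemma 3.2, monotonicity on average and $E\ge0$, each step increases $E$ by at most $92\beta^2\ell+h(46\beta^2)$. Let $\omega'$ be the final operator with the probe traced out. Summing over the steps gives the bound on $E(\omega')$.

At least $T$ steps have $t\ge j_w$, so $\operatorname{Tr}\omega'\Pi_w\le c_w^{2T}p_w$. If $j_w=T$, then $c_w=0$. Otherwise $\gamma_w<1/2$ and $j_w>2T\gamma_w$. In that case
$$-\ln c_w=\int_{(j_w-1)\theta}^{j_w\theta}\tan\alpha\,d\alpha\ge\frac{j_w\theta^2}2,$$
and hence $c_w^{2T}\le e^{-Tj_w\theta^2}\le e^{-2\gamma_w}\le1-\gamma_w$. ∎

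To compare $E(\omega)$ with $E(\tau)$, the filter need not produce $\tau$. By convexity, it is enough to control the statistics of one observable.

**Proposition 3.4.** *Every $E\in\mathcal F_k$ satisfies (2) with an absolute constant $\kappa$.*

*Proof.* Since $0\le E\le\ell$, we may assume $\delta\le1/600$. The state $\tau$ lies in the relative interior of the set of states supported on $\operatorname{supp}\tau$. As $E$ is convex, there is a Hermitian operator $W$ on $\operatorname{supp}\tau$ with $E(\nu)\ge\operatorname{Tr}W\nu$ for all such states $\nu$, and equality at $\tau$. Its eigenvalues are at most $\ell$.

Consider the measurement consisting of the spectral projections $\Pi_w$ of $W$, labelled by the eigenvalues, and the projection onto $\ker\tau$. Let $p$ and $q$ be its outcome distributions in $\omega$ and $\tau$. Put $\gamma_w=(1-q_w/p_w)_+$, with $\gamma_w=0$ if $p_w=0$. By monotonicity of the fidelity,
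$$\sum_wp_w\gamma_w^2\le4\sum_w(\sqrt{p_w}-\sqrt{q_w})^2\le8(1-F(\omega,\tau))\le8\delta^2 .$$

Apply Lemma 3.3 with $\beta=3\delta$. Then $p'_w:=\operatorname{Tr}\omega'\Pi_w\le q_w$ for every outcome. In particular, $\omega'$ is supported on $\operatorname{supp}\tau$. Summing over the eigenvalues of $W$, we get
$$E(\omega')\ge\sum_wwp'_w=E(\tau)-\sum_ww(q_w-p'_w)\ge E(\tau)-69\beta\ell .$$
Together with the upper bound on $E(\omega')$, this bounds $E(\tau)-E(\omega)$ as required. Exchanging $\omega$ and $\tau$ completes the proof. ∎

## 4 Entanglement measures on pure states

Along a great circle of pure states, $E$ turns out to be a quadratic form plus a remainder that is controlled independently of the dimension. The last step of the argument is an analytic version of the angle doubling in [13].

**Proposition 4.1.** *Every $E\in\mathcal F_k$ satisfies (3) with an absolute constant $\kappa$.*

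*Proof.* Let $\varphi,\psi\in\mathcal H$ be orthonormal, and put $\varphi_t=\cos t\,\varphi+\sin t\,\psi$ and $f(t)=E(\varphi_t)$. Any two pure states at distance $\delta$ have the form $\varphi_0,\varphi_t$ with $t\in[0,\pi/2]$ and $\sin t=\delta$. The function $f$ is $\pi$-periodic, takes values in $[0,\ell]$, and is continuous by Proposition 3.4. All implied constants below are absolute.

In the state $\cos\epsilon\,\varphi_t\otimes|0\dots0\rangle+\sin\epsilon\,\varphi_{t+\pi/2}\otimes|1\dots1\rangle$, let each party measure its extra qubit in the Hadamard basis. Depending on the parity of the outcomes, the result is $\varphi_{t+\epsilon}$ or $\varphi_{t-\epsilon}$, each with probability $1/2$. By (4) and monotonicity on average,
$$(A_\epsilon f)(t):=\cos^2\!\epsilon\,f(t)+\sin^2\!\epsilon\,f(t+\tfrac\pi2)-\frac{f(t+\epsilon)+f(t-\epsilon)}2\ge-h(\sin^2\epsilon).\tag{6}$$

The operator $A_\epsilon$ multiplies $e^{2\mathrm int}$ by
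$$\lambda_n=\cos^2\epsilon+(-1)^n\sin^2\epsilon-\cos2n\epsilon ,$$
which vanishes for $n=0,\pm1$. Thus $A_\epsilon f+h(\sin^2\epsilon)$ is nonnegative with mean $h(\sin^2\epsilon)$, and its Fourier coefficients are bounded in modulus by this mean. For $|n|\ge2$ choose $\epsilon=\pi/(2|n|)$. Then $\lambda_n\ge1$, so
$$|\hat f(n)|\le h\big(\sin^2\tfrac\pi{2n}\big)=O(n^{-2}\log|n|).$$
These bounds are summable. Therefore
$$f(t)=a+b\cos(2t+t_0)+u(t),\qquad\|u\|_\infty=O(1).$$
Since $0\le f\le\ell$, we have $2|b|\le\ell+O(1)$. Between $0$ and $t$, the cosine term changes by at most $2|b|\sin t\le\delta(\ell+O(1))$.

It remains to show that $u$ is Lipschitz with an absolute constant. As $A_\epsilon u=A_\epsilon f$ and $u$ is bounded, (6) gives
$$u(t+\epsilon)+u(t-\epsilon)-2u(t)\le c(\epsilon),\qquad c(\epsilon)=O(\min\{|\epsilon|^{3/2},1\}).$$
Let $s(\epsilon)=\sup_t[u(t)-u(t+\epsilon)]$. The preceding inequality, centred at $t+\epsilon$, yields $2s(\epsilon)\le s(2\epsilon)+c(\epsilon)$. Since $s$ is bounded, iteration gives
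$$s(\epsilon)\le\sum_{j\ge0}2^{-j-1}c(2^j\epsilon)=O(|\epsilon|)$$
for both signs of $\epsilon$. Hence $|u(t)-u(0)|=O(t)=O(\delta)$. ∎

This completes the proof of (1).

**Remark 4.2.** For $k=2$, every $E\in\mathcal F_2$ equals the entropy of entanglement on pure states. Take $\varphi=|00\rangle$ and $\psi=d^{-1/2}\sum_{a=1}^d|aa\rangle$. The states $\varphi_{\pi/4\pm\epsilon}$ are at distance $\delta=\sin2\epsilon$ and their entropies differ by $\delta\log d$, while $\ell=\log(d+1)$. So the coefficient of $\delta\ell$ in (3) is optimal at every distance.

## 5 Transformations without quantum communication

We begin with the last assertion of Theorem 1.1. The proof applies the bipartite argument of [7, Lemma 2.2] to each pair of parties.

**Proposition 5.1.** *If $\psi$ is pure and entangled across every cut, then $R_{\rm LOCC}(\rho\to\psi)=R_{\rm LOCCq}(\rho\to\psi)$ for all $\rho$.*

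*Proof.* We may assume that the second rate is positive. Fix two parties. From $\psi$, LOCC produces EPR pairs between them at a positive rate [6]. Hence for some $r>0$ and all large $n$, an LOCC channel maps $\rho^{\otimes n}\otimes\mathrm{GHZ}^{\otimes\lfloor rn/2\rfloor}$ to a state whose squared fidelity with $\lceil rn\rceil$ EPR pairs is at least $1/2$.

Replace each GHZ state by its dephased version, which is fully separable and dominates $\frac12\mathrm{GHZ}$. The squared fidelity remains at least $2^{-rn/2-1}$, which exceeds $2^{-\lceil rn\rceil}$ for large $n$. A state on $\mathbb C^d\otimes\mathbb C^d$ whose squared fidelity with a maximally entangled state exceeds $1/d$ is distillable [14].

Thus $\rho$ yields EPR pairs between all pairs of parties, and so GHZ states, at a positive LOCC rate. An arbitrarily small fraction of the input can then supply the assistance. ∎

We turn to Theorem 1.2. Three parties $A,B,C$ are involved, and any others hold trivial systems. With $\zeta=e^{2\pi\mathrm i/3}$, define two orthogonal states of a pair of qutrits,
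$$\psi_+=\frac1{\sqrt3}\sum_{a\in\mathbb Z_3}|aa\rangle,\qquad\psi_-=\frac1{\sqrt3}\sum_{a\in\mathbb Z_3}\zeta^a|aa\rangle .$$
Let $Z_1,Z_2$ be two anticommuting Pauli matrices, and write $y\cdot Z=y_1Z_1+y_2Z_2$. For $x,y\in\{\pm1\}^2$ consider the pure states
$$\psi_x=\psi_{x_1}\otimes\psi_{x_2}\ \text{ on }AB,\qquad\phi_y=\tfrac12\big(\mathbb 1+y\cdot Z/\sqrt2\big)\ \text{ on }C.$$
We call this system $Q=ABC$, of dimensions $9\times9\times2$, a *site*. Let $P_r(a,b)=(1+rab)/4$ be the distribution of two uniform signs with correlation $r$, and put
$$\sigma_r=\sum_{x,y}P_r(x_1,y_1)P_r(x_2,y_2)\,\psi_x\otimes\phi_y=\frac18\sum_x\psi_x\otimes\big(\mathbb 1+r\,x\cdot Z/\sqrt2\big).$$
The eight orthonormal vectors $\psi_x\otimes\phi_{\pm x}$ are eigenvectors of $\sigma_r$, with eigenvalues $(1\pm r)/8$. For $N\ge160$, our target and source are
$$\sigma=\sigma_{1/2},\qquad\rho_N=\int_{-\pi}^{\pi}\sigma_{1/2+2s/\sqrt N}^{\otimes N}\ \frac{\cos^2(s/2)}\pi\,ds .$$
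Every site of $\rho_N$ has marginal $\sigma$. In many copies of $\rho_N$, however, the total correlation between the signs $x$ and $y$ fluctuates more than it does in a power of $\sigma$. Quantum communication allows the parties to correct this.

**Proposition 5.2.** $R_{\rm LOCCq}(\rho_N\to\sigma)\ge N$.

*Proof.* Fix $N$, let $n=NL$, and let $L\to\infty$. The state $\rho_N^{\otimes L}$ is a mixture of tensor products of the eight eigenvectors. Let $t\in\mathbb N^8$ count their occurrences. Its mean is $np$, where $p$ lists the nonzero eigenvalues of $\sigma$, and its entries have variance $O(n)$.

Amplitude estimation finds the fraction of marked items in a list to additive accuracy $O(1/j)$, using $j$ queries and with success probability at least $8/\pi^2$ [15, Theorem 12]. Here a query applies the reflection about one eigenvector to a site selected by an index register. As in [11], it costs $O(\log n)$ qubits of communication: the parties swap out the indexed site and send it to $A$, and after the reflection they reverse these steps. Queries leave products of the eigenvectors unchanged.

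Taking medians of repeated estimates, $O(n^{2/3}\log n)$ queries give an integer vector $\hat t$ with sum $n$ such that $\|t-\hat t\|=O(n^{1/3})$ with probability $1-o(1)$.

Next, $A$ draws an independent multinomial vector $t'$ with parameters $n'=n+\lceil n^{2/3}\rceil$ and $p$. With probability $1-o(1)$, all entries of $t'-\hat t$ are nonnegative. She distributes $n'-n$ new sites in eigenvectors with these multiplicities. The parties apply a uniformly random permutation to the $n'$ sites and discard all records.

The final count is $t'+(t-\hat t)$. By the local limit theorem, an independent shift of size $o(\sqrt n)$ with sum zero changes the multinomial distribution by $o(1)$ in total variation. The output therefore approaches $\sigma^{\otimes n'}$, and only $O(n^{2/3}\log^2n)$ qubits have been sent. ∎

For the converse we need to know that side information about $\sigma$ cannot be present without increasing the coherent information across $A:BC$.

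**Lemma 5.3.** *Consider a sequence of states $\nu_{QR}$, with $R$ of arbitrary finite dimension. If $\nu_Q\to\sigma$ and $H(A|BCR)_\nu\ge H(A|BC)_\sigma-o(1)$, then $H(Q|R)_\nu\to H(\sigma)$.*

*Proof.* For states $\tau$ supported on $\mathcal S=\operatorname{supp}\sigma$, let
$$g(\tau)=D(\tau\|\sigma)-D(\tau_{BC}\|\sigma_{BC})\ge0 .$$
We first show that $g$ vanishes only at $\sigma$. We have $\sigma_{BC}=\mathbb 1/18$. By Petz's equality condition [16], $g(\tau)=0$ therefore implies
$$\tau=18\,\sigma^{1/2}(\mathbb 1_A\otimes\tau_{BC})\sigma^{1/2}=18\sum_{a\in\mathbb Z_3^2}\sigma^{1/2}\Pi_a\tau\Pi_a\sigma^{1/2},\tag{7}$$
where $\Pi_a=|aa\rangle\langle aa|\otimes\mathbb 1_C$.

The support $V$ of a state solving (7) is invariant under each $\sigma^{1/2}\Pi_a$. Define
$$V_a=\{c\in\mathbb C^2:\sigma^{1/2}(|aa\rangle\otimes c)\in V\}.$$
Then $\langle aa|v\rangle\in V_a$ for every $v\in V$. Consequently some $V_a$ is nonzero, and $\langle bb|\sigma^{1/2}|aa\rangle$ maps $V_a$ into $V_b$ for all $a,b$.

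Now $\sigma^{1/2}$ is proportional to $\sum_x\psi_x\otimes(\mathbb 1+\gamma\,x\cdot Z)$ with $\gamma=(2-\sqrt3)/\sqrt2$. If $b-a$ is the $j$th unit vector, it follows that
$$\langle bb|\sigma^{1/2}|aa\rangle\propto(1+\zeta)\mathbb 1+(1-\zeta)\gamma Z_j\propto e^{-\mathrm i\alpha Z_j},$$
with nonzero proportionality factors, where $\tan\alpha=\sqrt3\gamma$ and $0<\alpha<\pi/6$. Hence all $V_a$ are nonzero. Three steps in the same direction return to $a$, so $V_a$ is invariant under $e^{-3\mathrm i\alpha Z_j}$, and thus under $Z_j$, for $j=1,2$. This forces $V_a=\mathbb C^2$ for all $a$, and so $V=\mathcal S$.

If a state $\tau\ne\sigma$ solved (7), the line through $\sigma$ and $\tau$ would contain a state solving (7) with smaller support. This is impossible, which proves the claim about $g$.

Now choose any sequence of measurements on $R$, and let $\mu$ be the distribution of the conditional state of $Q$. By data processing, $\int H(A|BC)\,d\mu\ge H(A|BCR)_\nu$. Any weak limit point $\mu_\infty$ has barycentre $\sigma$. It is therefore carried by states on $\mathcal S$, and
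$$\int g\,d\mu_\infty=H(A|BC)_\sigma-\int H(A|BC)\,d\mu_\infty\le0 .$$
Thus $\mu$ converges to the point mass at $\sigma$.

For a Hermitian operator $O$ on $Q$, apply this to the measurement of the sign of $\Delta_O=\operatorname{Tr}_Q[O(\nu-\sigma\otimes\nu_R)]$. We obtain
$$\|\Delta_O\|_1\le\int|\operatorname{Tr}O(\tau-\sigma)|\,d\mu(\tau)\to0 .$$
Letting $O$ run through a basis gives $\|\nu-\sigma\otimes\nu_R\|_1\to0$. The conclusion follows because $H(Q|R)$ has a modulus of continuity independent of $\dim R$ [17]. ∎

**Proposition 5.4.** *There is an $\eta\in(0,1/160)$ such that, for all $N\ge1/\eta$ and $L\ge1$, no LOCC channel transforms $\rho_N^{\otimes L}$ into $\sigma^{\otimes\lceil(1-\eta)NL\rceil}$ with error at most $\eta$.*

*Proof.* Otherwise there is a sequence of such channels with $\eta\to0$ and $N\to\infty$. Asymptotic notation refers to this sequence, and $n=2NL$. We will show that a nearly lossless protocol must pass the fluctuations of the input correlation on to the output, where they are too large.

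*Step 1: a test on the output.* We measure an output site as follows. Parties $A$ and $B$ measure their qutrits in the Fourier basis. They set $x'_j=1$ if the outcomes on the $j$th pair sum to $0$ modulo $3$, and $x'_j=-1$ otherwise. On $\psi_x$ this returns $x'=x$. Party $C$ obtains $y'\in\{\pm1\}^2$ from the POVM $(\phi_{y'}/2)_{y'}$. For any qubit state $\tau$ we have $\mathbb Ey'_j=\operatorname{Tr}\tau Z_j/\sqrt2$, so
$$\|\mathbb Ey'\|^2\le\tfrac12.\tag{8}$$
On $\sigma$ the outcomes have distribution $\frac1{16}(1+\frac14\langle x',y'\rangle)$. Thus $z=\langle x',y'\rangle-\frac12$ has mean $0$ and variance at most $2$.

Let $M_0$ be the number of output sites, $\lambda=\eta^{1/3}$ and $q=\lceil\lambda M_0\rceil$. The parties measure a uniformly random set of $q$ sites and compute the average $\bar z$ of $z$ on them. Let $\chi=1$ if $\bar z^2\le1/(\lambda q)$, and $\chi=0$ otherwise.

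There remain $M=M_0-q$ sites. Put $m=2M=n-o(n)$. From now on, $x',y'\in\{\pm1\}^m$ denote the outcomes of measuring all remaining sites, and
$$U=\langle x',y'\rangle-m/4 .$$
For any fixed outcomes on all $M_0$ sites, $\bar z$ and $U/M$ are sample averages with the same mean and with variances at most $4/q$. Averaged over the random set, $(\bar z-U/M)^2$ is therefore at most $16/q$, and $\chi U^2$ is at most $M^2(2/\lambda+32)/q=O(n/\lambda^2)$.

On $\sigma^{\otimes M_0}$ we have $\mathbb EU^2\le m$ and $\mathbb P(\chi=0)\le2\lambda$. The actual outcome distribution differs from this one by at most $\eta$ in total variation, and $\eta/\lambda^2\to0$. Hence
$$\mathbb E[\chi U^2]\le n+o(n),\qquad\mathbb P(\chi=0)=o(1).\tag{9}$$

The channel followed by the test is a separable instrument with output $Q^M$. We represent it by finitely many product Kraus operators $K_\xi$, where the label $\xi$ determines $\chi$. The average state of $Q^M$ is within $\eta$ of $\sigma^{\otimes M}$.

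We describe the input by random variables as well. Draw $s=(s_1,\dots,s_L)$ independently with density $\cos^2(s_l/2)/\pi$. The $l$th copy of $\rho_N$ has $2N$ sign positions $i$, and for these we put $r_i=\frac12+2s_l/\sqrt N$. Independently for each $i$, let $W_i$ equal $*$ with probability $1-r_i$, and $\pm1$ with probability $r_i/2$ each. Let $J=\{i:W_i=*\}$. Outside $J$ put $x_i=y_i=W_i$, and on $J$ choose all $x_i,y_i$ independently and uniformly. The input is $\psi_x\otimes\phi_y$, with tensor products over the sites understood. Its average is $\rho_N^{\otimes L}$.

*Step 2: the label reveals little.* Concavity and subadditivity of the entropy give $H(\rho_N^{\otimes L})=NL\,H(\sigma)+o(n)$. For the fully separable state $\tau=(\frac1{18}\sum_a\Pi_a)^{\otimes NL}$ we therefore have
$$D(\rho_N^{\otimes L}\|\tau)=NL\log18-H(\rho_N^{\otimes L})=-M\,H(A|BC)_\sigma+o(n).$$
Each $K_\xi$ preserves separability, and $D(\omega\|\tau')\ge-H(A|BC)_\omega$ for all $\omega$ and all separable $\tau'$ [18]. Data processing, the chain rule and strong subadditivity now yield
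$$M\,H(A|BC)_\sigma-o(n)\le H(A^M|B^MC^M\xi)\le\sum_{j=1}^MH(A_j|B_jC_jQ_{<j}\xi).$$
Apply Lemma 5.3 to a uniformly random site $j$, with $R=(j,Q_{<j},\xi)$. It gives
$$H(Q^M|\xi)=\sum_jH(Q_j|Q_{<j}\xi)=M\,H(\sigma)+o(n).$$

Purify the input by a reference system with basis $|xy\rangle$. Given $\xi$, this system and $Q^M$ are jointly pure. Measuring the reference therefore shows that $I(xy;\xi)\le H(\rho_N^{\otimes L})-H(Q^M|\xi)$. Moreover, by the Fannes inequality, $I(x';\xi)\le I(Q^M;\xi)=o(n)$ and $H(x')=m-o(n)$. We conclude that
$$I(xy;\xi)=o(n),\qquad H(x'|\xi)=m-o(n).\tag{10}$$

*Step 3: coupling to uniform signs.* Let $\Xi=(s,W,\xi)$. The input vectors and the operators $K_\xi$ are products across $AB:C$. Consequently $(x,x')$ and $(y,y')$ are independent given $\Xi$. Furthermore, $x'$ is generated from $(x,\xi)$ alone, and $y'$ from $(y,\xi)$ alone.

Marton's inequality [19] couples any distribution $\mu$ on $\{\pm1\}^J$ to the uniform distribution with expected Hamming distance at most $\sqrt{|J|\,D(\mu\|\mathrm{unif})}$. For the law of $(x_i)_{i\in J}$ given $\Xi$, this relative entropy has mean $I(x;\xi|s,W)\le I(xy;\xi)=o(n)$. The same holds for $y$.

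We can thus adjoin sign vectors $\tilde x,\tilde y$ that equal $W$ outside $J$, are uniform on $J$ given $\Xi$, and satisfy
$$\mathbb E\|x-\tilde x\|^2+\mathbb E\|y-\tilde y\|^2=o(n).\tag{11}$$
We choose them so that, given $\Xi$, the triples $\tilde x\to x\to x'$ and $\tilde y\to y\to y'$ are independent Markov chains.

Put $T=\sum_{i\in J}x_iy_i$ and $\tilde T=\sum_{i\in J}\tilde x_i\tilde y_i$. Both have second moment $\mathbb E|J|$. By conditional independence,
$$\mathbb E[T\tilde T|\Xi]=\sum_{i,j\in J}\mathbb E[\tilde x_ix_j|\Xi]\,\mathbb E[\tilde y_iy_j|\Xi]=\operatorname{Tr}\big[(\mathbb 1+\Delta)^{\mathsf T}(\mathbb 1+\Delta')\big],$$
where $\Delta_{ij}=\mathbb E[\tilde x_i(x_j-\tilde x_j)|\Xi]$, and $\Delta'$ is defined in the same way from $y$. The $\tilde x_i$, $i\in J$, are conditionally orthonormal. Bessel's inequality and (11) thus give $\mathbb E\|\Delta\|_2^2=o(n)$, and likewise for $\Delta'$. So $\mathbb E[T\tilde T]=\mathbb E|J|+o(n)$, that is,
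$$\mathbb E(T-\tilde T)^2=o(n).\tag{12}$$

*Step 4: the output follows the input.* Fix $\theta\in(-1,0)$. Let $\mathbb P_\theta$ be the distribution with density $\prod_{i\in J}(1+\theta\tilde x_i\tilde y_i)$ with respect to the original one. A subscript $\theta$ will refer to this distribution. The laws of $(\Xi,\tilde x,x,x')$ and of $(\Xi,\tilde y,y,y')$ are unchanged. In particular, (11) and the second parts of (9) and (10) remain valid. Also, $x'$ and $y'$ are still generated independently from $(x,\xi)$ and $(y,\xi)$.

Let
$$\iota(t)=1-h\Big(\frac{1+t}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$
This is a convex, strictly increasing function of $t^2$, and $H(P_t)=2-\iota(t)$.

Under $\mathbb P_\theta$ and given $s$, the pairs $(\tilde x_i,\tilde y_i)$ are independent with laws $P_{r_i+(1-r_i)\theta}$. Their correlations equal $\frac{1+\theta}2+o(1)$, uniformly in $i$ and $s$. Given $(s,W)$ they are independent of $\xi$, so
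$$I_\theta(\tilde x\tilde y;\xi)\le I(sW;\xi)\le I(xy;\xi)=o(n).$$
By (11) and Fano's inequality,
$$H_\theta(xy|\xi)\ge H_\theta(\tilde x\tilde y|\xi)-o(n)\ge2n-n\,\iota\big(\tfrac{1+\theta}2\big)-o(n).$$
Therefore $I_\theta(x;y|\xi)\le n\,\iota(\frac{1+\theta}2)+o(n)$.

Let $u=\mathbb E_\theta[x'|y,\xi]$ and $v=\mathbb E_\theta[y'|y,\xi]$, and define $t\ge0$ by $mt^2=\mathbb E_\theta\|u\|^2$. Data processing, (10) and Jensen's inequality give
$$I_\theta(x;y|\xi)\ge H(x'|\xi)-\sum_{j=1}^mH_\theta(x'_j|y\xi)=\sum_{j=1}^m\mathbb E_\theta\,\iota(u_j)-o(n)\ge m\,\iota(t)-o(n).$$
Hence $t\le\frac{1+\theta}2+o(1)$. By (8) we have $\|v\|^2\le m/4$, so $\mathbb E_\theta\langle x',y'\rangle=\mathbb E_\theta\langle u,v\rangle\le mt/2$. Since $|U|=O(n)$ and $\mathbb P_\theta(\chi=0)=o(1)$, we obtain
$$\mathbb E_\theta[\chi U]\le\theta n/4+o(n).\tag{13}$$

On the other hand, expanding the density gives
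$$\mathbb E_\theta[\chi U]=-\frac m4\,\mathbb E\chi+\mathbb E\Big[\chi\sum_{S\subseteq J}\theta^{|S|}\langle a_S,b_S\rangle\Big],$$
where $a_S=\mathbb E[x'\prod_{i\in S}\tilde x_i\,|\,\Xi]$ and $b_S=\mathbb E[y'\prod_{i\in S}\tilde y_i\,|\,\Xi]$. The constant term of this polynomial in $\theta$ is $\mathbb E[\chi U]$, which is $O(\sqrt n)$ by (9). Its linear coefficient is $\mathbb E[\chi U\tilde T]$. By Bessel's inequality, $\sum_S\|a_S\|^2\le m$ and $\sum_S\|b_S\|^2\le m$, so the higher terms contribute at most $\theta^2m$ in absolute value.

Dividing (13) by $\theta<0$ now yields $\mathbb E[\chi U\tilde T]\ge n/4-|\theta|n-o(n)$. Here $|\theta|$ is arbitrarily small. Using (9), (12) and the Cauchy–Schwarz inequality, we arrive at
$$\mathbb E[\chi UT]\ge n/4-o(n).\tag{14}$$

*Step 5: the contradiction.* We bound the same expectation from above, by the integration by parts that underlies the van Trees inequality [20]. Let $f=\chi U$. Its conditional distribution given $(s,W,x,y)$ depends only on $(x,y)$. Thus $\mathbb E[f|s]$ equals
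$$G(r_1,\dots,r_n)=\sum_{x,y}\mathbb E[f|x,y]\prod_iP_{r_i}(x_i,y_i),$$
a polynomial whose coefficients do not depend on $s$. Since $\partial_rP_r(a,b)=ab/4$,
$$\mathbb E[f\,\mathbf 1_{i\in J}\,x_iy_i\,|\,s]=(1-r_i)\frac{\partial G}{\partial r_i}.$$
Put $T^*=\sum_{i\in J}x_iy_i/(1-r_i)$. As $r_i=\frac12+O(N^{-1/2})$, we have $\mathbb E(T^*-2T)^2=o(n)$. The density of $s_l$ vanishes at $\pm\pi$ and has logarithmic derivative $-\tan(s_l/2)$. Hence
$$\mathbb E[fT^*]=\sum_i\mathbb E\frac{\partial G}{\partial r_i}=\frac{\sqrt N}2\sum_l\mathbb E\frac{\partial G}{\partial s_l}=\frac{\sqrt N}2\,\mathbb E\Big[f\sum_l\tan\frac{s_l}2\Big].$$
The variables $\tan(s_l/2)$ are independent, with mean $0$ and variance $1$. By (9) and $NL=n/2$,
$$\mathbb E[\chi UT]\le\frac{\sqrt{NL}}4\sqrt n+o(n)=\frac n{4\sqrt2}+o(n).$$
This contradicts (14). ∎

For $N\ge1/\eta$, Propositions 5.2 and 5.4 give
$$R_{\rm LOCC}(\rho_N\to\sigma)\le(1-\eta)N<N\le R_{\rm LOCCq}(\rho_N\to\sigma),$$
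which proves Theorem 1.2.

**Remark 5.5.** Proposition 5.4 uses only that the channel has product Kraus operators. For these states, LOCC with sublinear quantum communication therefore outperforms all separable operations.

## 6 Concluding remarks

Fully additive measures with the estimates (2) and (3) determine all rates with sublinear quantum communication. They determine the unassisted rates to pure targets that are entangled across every cut, but for three or more parties they do not determine all unassisted rates. We close with some questions that our methods leave open.

- Can $R_{\rm LOCC}$ and $R_{\rm LOCCq}$ differ for two parties? The source would have to be bound entangled. Our proof uses separability across one cut together with entanglement across another, which has no bipartite counterpart.
- Is the term $\delta\log(1/\delta)$ in (2) necessary? In our argument it comes only from the cost $h(p)$ of distributing the set $S$ in Lemma 3.2, and on pure states it is absent.
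- Does Proposition 5.1 hold for every pure target? The first open case is the distillation of EPR pairs between two parties from a mixed tripartite state.
- How large can the ratio of the two rates be? Proposition 5.4 relies on compactness and gives no explicit value of $\eta$.
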